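\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dK}{d_K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\pref}[2]{#1\mathbin{\upharpoonright}#2}
\DeclareMathOperator{\Tr}{Tr}
\title{Distortion two, logarithmic error, and lattice embeddings into information distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We embed integer lattices into information distance, the maximum of the two conditional prefix complexities, and bound the unavoidable loss. Hou proved that bounded additive error is impossible. We show that $(\Z^m,\|\cdot\|_1)$ has a quasi-isometric embedding with distortion $D$ if and only if $D>2$. Finite grids embed with additive error at most $300m\log_2\ell+C_m$ between points at distance $\ell\ge1$, where $C_m$ is independent of the size of the grid. If the maximum is replaced by the average, the whole lattice embeds with this error. In neither statement can $300m$ be replaced by $m$. For the integer ray, a computable sublinear error $e(\ell)$ is attainable up to an additive constant exactly when $\sum_\ell2^{-e(\ell)}$ converges. For injective embeddings of a path with $n$ edges, the least uniform error is $\log_2n-\log_2\log_2n+O(1)$. The lattice construction hides random data behind a hierarchy of locally chosen masks. The lower bounds use a weighted form of Hou's interval bound.
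\end{abstract}

\section{Introduction}
The information distance between two strings is the larger of their two conditional prefix complexities~\cite{bennett}. Hutter~\cite{hutter} asked which metric spaces it contains up to scale. He embedded the bounded subsets of $(\R^m,\|\cdot\|_1)$, with an additive error that is allowed to depend on the subset~\cite[Theorem 14 and Corollary 24]{hutter}. His Open Problem 29 asks whether the whole lattice $\Z^m$ embeds.

Hou~\cite{hou} answered this negatively. He bounded the number of strings that lie almost between two given strings, and deduced that even the ray $\N_0=\{0,1,2,\ldots\}$ has no embedding with bounded additive error~\cite[Lemma 9 and Theorem 10]{hou}. For a path with $n$ edges at a fixed scale, his proof forces an error of at least $(\frac13-o(1))\log n$. These results do not say how large the loss must be, or whether $\Z^2$ embeds even with bounded multiplicative distortion. We show how far they can be strengthened.

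For the whole lattice the loss is multiplicative, and in every dimension the attainable distortions are exactly those greater than $2$ (Theorem~\ref{thm:distortion}). The factor $2$ comes from a base point and from taking the maximum of two complexities. It disappears for finite grids, and for the whole lattice if the two complexities are averaged. In these cases the optimal error at large distance $\ell$ has order $m\log\ell$, however large the grid is (Theorem~\ref{thm:log}). Both embeddings come from Theorem~\ref{thm:realize}, which prescribes all conditional complexities in a lattice-indexed family of strings. In dimension one we obtain a series criterion for the attainable errors on the ray (Theorem~\ref{thm:ray}), and the least uniform error of an injective path embedding up to an additive constant (Theorem~\ref{thm:uniform}).

The closest earlier constructions are Levin's sequences in which every substring is complex~\cite{dls} and their conditional and multidimensional versions, due to Rumyantsev and Ushakov~\cite{ru}. The one-dimensional case below uses Levin's greedy step, but products of such sequences do not embed the plane. Indeed, take any infinite sequences $\omega,\omega'$ and encode $(i,j)$ by the pair of prefixes $\langle\pref{\omega}{i},\pref{\omega'}{j}\rangle$. If the binary expansion of $j$ is $1$ followed by $\pref{\omega}{r}$, then the codes of $(0,j)$ and $(r,j)$ are at bounded distance. The local lemma argument of~\cite{ru} does not apply directly either, because it uses an independent bit at each lattice point. Here a cube of side $r$ must carry only about $mr$ new bits, while constraints arise at all its $r^m$ points.

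We resolve this by adding pseudorandom masks to the data, on boxes of many sizes. The seed of a mask is written into the strings one bit at a time near the boundary of its box, and is then erased. Crossing the boundary is therefore cheap, yet the seed is hidden in the interior, where it makes bad events much rarer. We use the small-bias generator of Alon, Goldreich, H\aa stad and Peralta~\cite{aghp} and the Lov\'asz local lemma~\cite{el}. Shifted coverings by cubes are standard, and passing ever rarer defects to ever larger scales follows the pattern of G\'acs's hierarchical constructions~\cite{gacs}.

Section~\ref{sec:main} states the results, and Section~\ref{sec:construction} gives the main construction. Section~\ref{sec:lattice} proves the lower bounds and completes the lattice theorems. Section~\ref{sec:ray} treats the ray and uniform errors, and Section~\ref{sec:conclusion} lists what remains open. Numbered statements of~\cite{hutter} are cited from arXiv:2507.21988v1.

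\section{Definitions and main results}\label{sec:main}
\subsection{Information distance and errors}
Logarithms are binary. Let $K(x\mid y)$ be conditional prefix complexity for a fixed optimal machine. Tuples of finite objects are encoded as strings in a fixed computable way. As in~\cite{hutter,hou}, fix a constant $c_{\rm ref}\ge0$ and put, for $x\ne y$,
\begin{align*}
 \dK(x,y)&=\max\{K(x\mid y),K(y\mid x)\}+c_{\rm ref},\\
 \dK^+(x,y)&=\tfrac12\bigl(K(x\mid y)+K(y\mid x)\bigr)+c_{\rm ref}.
\end{align*}
Both distances are zero on the diagonal. The averaged version is also considered by Hutter. All constants may depend on the machine and on $c_{\rm ref}$.

We use three standard facts~\cite[Chapter 4]{shen}. \emph{Kraft's inequality} says that $\sum_x2^{-K(x\mid y)}\le1$. The \emph{coding theorem} says that if $P(x\mid y)\ge0$ is lower semicomputable and $\sum_xP(x\mid y)\le1$ for every $y$, then $P(x\mid y)=O(2^{-K(x\mid y)})$ uniformly in $x,y$. The \emph{chain rule} is
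\begin{equation}\label{eq:chain}
 K(x,y\mid t)=K(x\mid t)+K(y\mid t,x,K(x\mid t))+O(1).
\end{equation}

Write $\|v\|$ for the $\ell_1$ norm and $[n]=\{0,\ldots,n\}$. Let $V\subseteq\Z^m$, $s>0$ and $e:\N_0\to[0,\infty)$. A map $f:V\to\bits^*$ has \emph{error $e$ at scale $s$} for a distance $d$ if
\[
 \bigl|d(f(a),f(b))-s\|a-b\|\bigr|\le e(\|a-b\|)\qquad(a,b\in V).
\]
It is a \emph{quasi-isometric embedding with distortion $D$} if there are $s>0$ and $E\ge0$ with
\begin{equation}\label{eq:qi}
 s\|a-b\|-E\le d(f(a),f(b))\le Ds\|a-b\|+E\qquad(a,b\in V).
\end{equation}
Unless stated otherwise, $d=\dK$. Our constructions assert the existence of maps into finite strings; they do not compute these maps. Our lower bounds apply to arbitrary maps.

\subsection{Lattices and grids}
\begin{theorem}\label{thm:distortion}
For every $m\ge1$, the lattice $\Z^m$ has a quasi-isometric embedding into $(\bits^*,\dK)$ with distortion $D$ if and only if $D>2$.
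\end{theorem}

\begin{theorem}\label{thm:log}
For every $m\ge1$ there is a constant $C_m$ such that the following hold.
\begin{enumerate}
\item For all integers $n,s\ge1$, there is an injection $[n]^m\to\bits^*$ with error
\begin{equation}\label{eq:logerror}
 e(\ell)=300m\log(2+s\ell)+C_m
\end{equation}
at scale $s$, for both $\dK$ and $\dK^+$.
\item For every integer $s\ge1$, there is an injection $\Z^m\to\bits^*$ with error~\eqref{eq:logerror} at scale $s$ for $\dK^+$.
\item Fix $d\in\{\dK,\dK^+\}$, a real $s>0$ and a function $e(\ell)=o(\ell)$. If every grid $[n]^m$ has a map with error $e$ at scale $s$ for $d$, then
\begin{equation}\label{eq:series}
 \sum_{\ell\ge1}\ell^{m-1}2^{-e(\ell)}<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

In particular, the coefficient $300m$ cannot be lowered to $m$. We have not tried to optimize the number $300$.

The embeddings are special cases of a more general statement. Let $(A_v)_{v\in\Z^m}$ be finite subsets of $\N$. For a nonempty finite $B\subseteq\Z^m$, let
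\[
 W(B)=\bigcup_{v\in B}A_v\ \setminus\ \bigcap_{v\in B}A_v.
\]
Call the family \emph{admissible} if some program lists $A_v$ and halts on every input $v$, and $|W(B)|\le2mr$ for every axis-parallel cube $B$ with $r$ lattice points on a side.

\begin{theorem}\label{thm:realize}
For every $m\ge1$ there is a constant $C_m'$ with the following property. For every admissible family $(A_v)_{v\in\Z^m}$, there are distinct strings $(x_v)_{v\in\Z^m}$ such that
\[
 \bigl|K(x_b\mid x_a)-|A_b\setminus A_a|\bigr|\le300m\log\|a-b\|+C_m'\qquad(a\ne b).
\]
\end{theorem}

The error depends neither on the location of the two points nor on the sizes of their sets.

\subsection{The ray and uniform errors}
\begin{theorem}\label{thm:ray}
Let $s\ge1$ be an integer, and let $e:\N_0\to[0,\infty)$ be computable with $e(\ell)=o(\ell)$. There is a map $\N_0\to\bits^*$ with error $e+O(1)$ at scale $s$ if and only if $\sum_\ell2^{-e(\ell)}<\infty$. When the series converges, the $O(1)$ term can be chosen independently of $s$.
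\end{theorem}

Thus an error growing like $\log\ell+c\log\log\ell$ is attainable exactly when $c>1$. Finally, let $E_m(n,s)$ be the infimum of the constants $E$ for which some injection $[n]^m\to\bits^*$ has error $E$ at scale $s$.

\begin{theorem}\label{thm:uniform}
For all integers $m,s\ge1$ and $n\ge2$,
\[
 m(\log n-\log\log n)-O(m)\le E_m(n,s)\le m\log n+O(m).
\]
Moreover, $E_1(n,s)=\log n-\log\log n+O(1)$. The implied constants are independent of $m,n,s$.
\end{theorem}

\section{Prescribing conditional complexities on a lattice}\label{sec:construction}
The proof of Theorem~\ref{thm:realize} has four steps. We define boxes and masks, bound the cost of moving between two lattice points, and choose the seeds so as to avoid given small sets. We then apply this choice to sets of compressible data. Throughout, fix an admissible family and a program $\pi$ for it.

\subsection{Boxes and masks}
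Let $g_0$ be the least power of two such that $160m\log g+2\le g$ for all $g\ge g_0$. Then $g_0\ge2^{11}$ and $g_0\ge2m$. For $j\ge0$, put
\[
 g_{j+1}=g_j^2,\qquad t_j=20\log g_j,\qquad
 \theta_j=g_j^{-3m},\qquad \delta_j=g_j^{-7m}.
\]
Let $B(v,r)$ be the closed $\ell_\infty$ ball in $\Z^m$, and write $W_j(v)=W(B(v,g_j))$.

The \emph{cell} of $v$ at level $j$ is
\[
 \kappa_j(v)=\bigl(\lfloor v_i/g_j+\tfrac12\rfloor\bigr)_{i=1}^m\in\Z^m.
\]
For a \emph{colour} $c\in\{0,\ldots,2m-1\}$ and $q\in\Z^m$, put
\[
 \widehat Q=4ct_j(1,\ldots,1)+8mt_jq+\{0,\ldots,8mt_j-1\}^m,\qquad
 Q=\kappa_j^{-1}(\widehat Q).
\]
We call $Q$ a \emph{box} of level $j$. It is a cube with $8mt_jg_j<g_{j+1}$ points on a side, and the boxes of one level and colour partition $\Z^m$. The \emph{depth} $h_Q(v)$ is the $\ell_\infty$ distance from $\kappa_j(v)$ to $\Z^m\setminus\widehat Q$. It is zero for $v\notin Q$.

Discard every box of level $j$ that meets $B(0,2g_j)$. From now on only the remaining boxes are used. Call $v$ \emph{$j$-near} if $\|v\|_\infty\le2g_{j+1}$, and \emph{$j$-far} otherwise.

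\begin{lemma}\label{lem:boxes}
A $j$-near point lies in no box of level greater than $j$. A $j$-far point $v$ satisfies $h_Q(v)\ge2t_j$ for at least $m$ boxes $Q$ of level $j$.
\end{lemma}
\begin{proof}
The first statement follows from the rule for discarding boxes. If $v$ is $j$-far, every point within $\ell_\infty$ distance $g_{j+1}$ of $v$ has $\ell_\infty$ norm greater than $g_{j+1}\ge2g_j$. So none of the $2m$ boxes of level $j$ containing $v$ was discarded. The depth in the box of colour $c$ is less than $2t_j$ only if some coordinate of $\kappa_j(v)$ lies, modulo $8mt_j$, in the interval $(4ct_j-2t_j,\,4ct_j+2t_j)$. These intervals are disjoint. Each of the $m$ coordinates therefore excludes at most one colour.
\end{proof}

In particular, every point lies in a finite and computable list of boxes.

For a box $Q$ of level $j$, let $Q^+=\bigcup_{v\in Q}B(v,g_j)$ and $W_Q=W(Q^+)$. The cube $Q^+$ has $(8mt_j+2)g_j\le g_{j+1}$ points on a side. Hence $|W_Q|\le2mg_j^2\le g_j^3$ and
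\begin{equation}\label{eq:inclusion}
 W_j(v)\subseteq W_Q\subseteq W_{j+1}(v)\qquad(v\in Q).
\end{equation}

Let $\Omega=\F_2^{\N}$, with the uniform product measure. To a \emph{seed} $\sigma\in\bits^{t_j}$ we assign a \emph{mask} $u_Q(\sigma)\in\Omega$, supported on $W_Q$, by the construction of~\cite{aghp}. Read $\sigma$ as a pair $(\xi,\eta)$ of elements of the field of order $2^{t_j/2}=g_j^{10}$, in a fixed computable representation. The coordinate of $u_Q(\sigma)$ at the $k$th element of $W_Q$ is $\Tr(\xi^k\eta)$, where $\Tr$ is the trace to $\F_2$. For every finite $S\subseteq\N$ that meets $W_Q$, a uniformly random seed satisfies
\begin{equation}\label{eq:bias}
 \Bigl|\E\,(-1)^{\sum_{i\in S}u_Q(\sigma)_i}\Bigr|\le\frac{|W_Q|}{g_j^{10}}\le g_j^{-7}.
\end{equation}
Indeed, the exponent is $\Tr(P(\xi)\eta)$ for a nonzero polynomial $P$ of degree at most $|W_Q|$. This bit is unbiased whenever $P(\xi)\ne0$.

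\subsection{The strings and their transitions}
Suppose that $y\in\Omega$ and a seed $\sigma_Q$ for every box have been chosen. A box $Q$ of level $j$ is \emph{active} at $v$ if $h_Q(v)\ge t_j$. It \emph{displays} at $v$ the first
\[
 n_Q(v)=\max\{0,\ t_j-|h_Q(v)-t_j|\}
\]
bits of $\sigma_Q$. Thus the whole seed is displayed at the depth where the box becomes active, and nothing is displayed outside the box or at depth at least $2t_j$.

The \emph{state} of $v$ at level $j$ is the pair $(z_v^j,p_v^j)$. Here $z_v^j\in\Omega$ is $y$ plus the masks $u_Q(\sigma_Q)$ of all boxes of level at least $j$ that are active at $v$. The string $p_v^j$ is the concatenation of the bits displayed at $v$ by boxes of level at least $j$, ordered by decreasing level and then by colour. We encode $v$ by
\begin{equation}\label{eq:code}
 x_v=\bigl\langle\pi,\ v,\ p_v^0,\ z_v^0|_{A_v}\bigr\rangle,
\end{equation}
where $z|_A$ lists the coordinates of $z$ in $A$ in increasing order. These strings are distinct.

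\begin{lemma}\label{lem:transition}
For $a\ne b$ there is a string $\tau_{a,b}$, whose length is computable from $a,b$, such that
\[
 |\tau_{a,b}|\le160m\log(2\|a-b\|)+4m^2.
\]
Given $\pi,a,b,p_a^0$ and $\tau_{a,b}$, a fixed algorithm computes $p_b^0$ and the finitely supported vector $z_b^0-z_a^0$.
\end{lemma}
\begin{proof}
Go through the boxes $Q$ that contain $a$ or $b$, and let $j$ be the level of $Q$. If $Q$ is active at exactly one of the two points, supply the $t_j-n_Q(a)$ seed bits not displayed at $a$. Otherwise supply only the seed bits displayed at $b$ but not at $a$. Let $\tau_{a,b}$ be the concatenation. With $p_a^0$, it determines $p_b^0$ and all masks that occur in $z_b^0-z_a^0$.

Put $\Delta_j=\|\kappa_j(a)-\kappa_j(b)\|_\infty$, so that $|h_Q(a)-h_Q(b)|\le\Delta_j$. In the first case $t_j$ lies between the two depths, and $t_j-n_Q(a)\le|h_Q(a)-t_j|\le\Delta_j$. In the second case we supply at most $|n_Q(a)-n_Q(b)|\le\Delta_j$ bits. Level $j$ therefore contributes at most $4m\min\{t_j,\Delta_j\}$ bits.

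Let $\ell=\|a-b\|$. Since $t_{j+1}=2t_j$, the levels with $g_j\le2\ell$ contribute at most $4m\cdot40\log(2\ell)$ bits. At the other levels $\Delta_j\le1$. The $i$th coordinates of $\kappa_j(a)$ and $\kappa_j(b)$ differ only if the interval between $a_i$ and $b_i$ contains an odd multiple of $g_j/2$. For fixed $i$, this happens at no more than one level with $g_j>2\ell$. Otherwise two levels $j<j'$ would give two distinct multiples of $g_j/2>\ell$ in that interval. So at most $m$ of these levels contribute, each at most $4m$ bits.
\end{proof}

\subsection{Choosing the data and the seeds}
Let $W\subseteq\N$ be finite. Call a set $X\subseteq\Omega$ \emph{$\delta$-thin over $W$} if it depends on finitely many coordinates and, for every fixing of the coordinates outside $W$, its conditional probability is at most $\delta$. Such a set has measure at most $\delta$, and its translates are also $\delta$-thin over $W$.

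We use the local lemma~\cite{el} in the following form. Consider finitely many events of probability at most $\theta$, each determined by some of a family of independent variables. If each event shares variables with at most $N$ events, itself included, and $4\theta N\le1$, then with positive probability none occurs.

\begin{lemma}\label{lem:selection}
For each $v\in\Z^m$, $j\ge0$ and string $p$, let $\cT_v^j(p)\subseteq\Omega$ be $(\delta_j/2)$-thin over $W_j(v)$. Then $y$ and the seeds can be chosen so that
\[
 z_v^j\notin\cT_v^j(p_v^j)\qquad\text{for all }v\text{ and }j.
\]
\end{lemma}
\begin{proof}
\emph{Bad sets.} We define larger sets $\cD_v^j(p)$ recursively, starting from $\cD_v^0(p)=\cT_v^0(p)$. A pair $(z,p)$, regarded as a state of $v$ at level $j+1$, determines a state $(z',p')$ at level $j$ once the seeds of level $j$ are given. Let $F_v^j(z,p)$ be the probability that $z'\in\cD_v^j(p')$ when these seeds are independent and uniform. Put
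\[
 \cD_v^{j+1}(p)=
 \begin{cases}
 \cT_v^{j+1}(p)\cup\{z:F_v^j(z,p)>\theta_j\},&v\text{ is $j$-far},\\
 \cT_v^{j+1}(p),&v\text{ is $j$-near}.
 \end{cases}
\]
We claim that $\cD_v^j(p)$ is always $\delta_j$-thin over $W_j(v)$. Assume this at level $j$ for all $p$, and fix a $j$-far point $v$ and a string $p$. It suffices to show that $\{z:F_v^j(z,p)>\theta_j\}$ is $(\delta_{j+1}/2)$-thin over $W_{j+1}(v)$.

By Lemma~\ref{lem:boxes}, choose $m$ boxes of level $j$ in which $v$ has depth at least $2t_j$. They are active at $v$ and display nothing there. Let $U$ be the sum of their random masks. Since $p'$ does not depend on their seeds,
\[
 F_v^j(z,p)=\E\,G(z+U),
\]
where $G$ is the average, over the remaining seeds of level $j$, of indicators of translates of sets $\cD_v^j(p')$. Let $G_0$ be obtained from $G$ by averaging over the coordinates in $W_j(v)$, and put $G_1=G-G_0$. The induction hypothesis gives $0\le G_0\le\delta_j$ everywhere. Hence
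\[
 F_v^j(z,p)\le\delta_j+H(z),\qquad H(z):=\E\,G_1(z+U).
\]

Fix the coordinates outside $W'=W_{j+1}(v)$. By~\eqref{eq:inclusion}, $W_j(v)\subseteq W'$ and $U$ is supported on $W'$, so we may work in the finite group $\F_2^{W'}$. The Fourier expansion of $G_1$ involves only characters whose support $S$ meets $W_j(v)$. Such an $S$ meets $W_Q$ for each of the $m$ chosen boxes. By~\eqref{eq:bias} and independence, averaging over $U$ multiplies its coefficient by a number of absolute value at most $g_j^{-7m}$. Parseval's identity and $0\le G\le1$ give
\[
 \E H^2\le g_j^{-14m}\,\E G_1^2\le g_j^{-14m}\,\E G^2\le g_j^{-14m}\delta_j.
\]
Since $\delta_j\le\theta_j/2$, the conditional probability that $F_v^j(z,p)>\theta_j$ is at most
\[
 \frac{4\,\E H^2}{\theta_j^2}\le4g_j^{-15m}\le\tfrac12g_j^{-14m}=\tfrac12\delta_{j+1}.
\]
This proves the claim.

\emph{The data.} Let $\Lambda$ be the empty string. By the claim, $F_v^j(y,\Lambda)$ has mean at most $\delta_j$ for a random $y$. There are at most $(4g_j^2+1)^m\le g_j^{3m}$ points that are $j$-near, and
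\[
 \sum_jg_j^{3m}\,\frac{\delta_j}{\theta_j}=\sum_jg_j^{-m}<1.
\]
By Markov's inequality and the union bound, we can fix $y$ such that
\begin{equation}\label{eq:near}
 F_v^j(y,\Lambda)\le\theta_j\qquad\text{for every $j$ and every $j$-near $v$}.
\end{equation}

\emph{The seeds.} Fix $J$, and let $V_J$ be the finite set of $J$-near points. For $j=J,J-1,\ldots,0$ in turn, we choose the seeds of level $j$ so that $z_v^j\notin\cD_v^j(p_v^j)$ for all $v\in V_J$. At step $j$, the states of these points at level $j+1$ are already determined, and each satisfies
\[
 F_v^j(z_v^{j+1},p_v^{j+1})\le\theta_j.
\]
If $v$ is $j$-near, this follows from~\eqref{eq:near}, because its state is $(y,\Lambda)$ by Lemma~\ref{lem:boxes}. If $v$ is $j$-far, then $j<J$ and it follows from the preceding step.

Thus, for random seeds of level $j$, failure at $v$ has probability at most $\theta_j$. Failures at $v$ and $v'$ share a seed only if $\|v-v'\|_\infty<g_{j+1}$. The local lemma applies, since
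\[
 4\theta_j(2g_{j+1})^m=4(2/g_j)^m\le1.
\]
We have satisfied all the required conditions with $v\in V_J$ and $j\le J$. Each condition involves finitely many seeds, and each seed has finitely many values. Compactness gives one choice that works for every $J$.
\end{proof}

\subsection{Conditional complexity estimates}
\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Let $\cT_a^j(p)$ consist of those $z$ for which some $b\in B(a,g_j)$ satisfies
\begin{equation}\label{eq:test}
 K\bigl(b,z|_{A_b}\bigm|\pi,j,a,p,z|_{A_a}\bigr)<|A_b\setminus A_a|-\log(2/\delta_j).
\end{equation}
Fix the coordinates outside $W_j(a)$ and those in $A_a$. The condition in~\eqref{eq:test} is then fixed, and the coordinates in $A_b\setminus A_a\subseteq W_j(a)$ remain uniform. For each pair $(b,w)$, the event $z|_{A_b}=w$ has probability at most $2^{-|A_b\setminus A_a|}$. If the pair satisfies~\eqref{eq:test}, this is less than $(\delta_j/2)2^{-k}$, where $k$ is the complexity on the left. Summing by Kraft's inequality shows that $\cT_a^j(p)$ is $(\delta_j/2)$-thin over $W_j(a)$. Choose $y$ and the seeds by Lemma~\ref{lem:selection}, and define $x_v$ by~\eqref{eq:code}.

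Fix $a\ne b$ and put $\ell=\|a-b\|$. To compute $x_b$ from $x_a$, supply a self-delimiting description of $b-a$, the string $\tau_{a,b}$, and the bits of $z_b^0$ on $A_b\setminus A_a$. Lemma~\ref{lem:transition} gives $p_b^0$ and $z_b^0-z_a^0$, and hence also the bits of $z_b^0$ on $A_a\cap A_b$. The first part takes at most $2m\log\ell+O(m)$ bits, and the decoder can compute the lengths of the other two. Therefore
\[
 K(x_b\mid x_a)\le|A_b\setminus A_a|+162m\log\ell+O(m^2).
\]

For the lower bound, let $j$ be least with $g_j\ge\ell$. Then $b\in B(a,g_j)$ and $\log g_j\le2\log\ell+\log g_0$. We describe $(b,z_a^j|_{A_b})$, given $(\pi,j,a,p_a^j,z_a^j|_{A_a})$, in three parts.
\begin{enumerate}
\item The seeds of all boxes of level less than $j$ that contain $a$. These take at most $2m\sum_{i<j}t_i\le40m\log g_j$ bits. They give $p_a^0$ and $z_a^0-z_a^j$, and hence $x_a$.
\item A shortest program for $x_b$ given $x_a$. This gives $b$ and $z_b^0|_{A_b}$.
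\item The string $\tau_{a,b}$. This gives $z_b^0-z_a^0$, and hence $z_a^j|_{A_b}$.
\end{enumerate}
The length of the first part is determined by the condition. The second part belongs to a prefix-free set determined by the condition and the first part, and the length of the third is then known. So the description is self-delimiting. Since $z_a^j\notin\cT_a^j(p_a^j)$,
\[
 |A_b\setminus A_a|-7m\log g_j-1\le40m\log g_j+K(x_b\mid x_a)+|\tau_{a,b}|+O(1).
\]
It follows that
\[
 K(x_b\mid x_a)\ge|A_b\setminus A_a|-254m\log\ell-O(m^2+m\log g_0).
\]
Both decoders receive $\pi$ in their condition, so the constants do not depend on the family.
\end{proof}

\section{Error and distortion of lattice embeddings}\label{sec:lattice}
\subsection{A weighted interval bound}
The next lemma implies Hou's interval bound~\cite[Lemma 9]{hou} by keeping only the terms of small excess. The principle that many paths yield a shorter path also appears in Romashchenko~\cite[Lemma 1]{romashchenko}. The weighted form is useful because it can be iterated.

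\begin{lemma}\label{lem:interval}
There is a constant $C_*\ge2$ such that, for $d\in\{\dK,\dK^+\}$ and all strings $x,y$,
\[
 \sum_w2^{-d(x,w)-d(w,y)}\le C_*2^{-d(x,y)}.
\]
\end{lemma}
\begin{proof}
The function $P(y\mid x)=\sum_w2^{-K(w\mid x)-K(y\mid w)}$ is lower semicomputable, and its sum over $y$ is at most $1$. By the coding theorem, $P(y\mid x)=O(2^{-K(y\mid x)})$.

Let $x\ne y$. The terms $w=x$ and $w=y$ each equal $2^{-d(x,y)}$. For $\dK$, the remaining terms sum to at most $\min\{P(y\mid x),P(x\mid y)\}$. For $\dK^+$, they sum to at most $\sqrt{P(y\mid x)P(x\mid y)}$ by Cauchy--Schwarz. In both cases this is $O(2^{-d(x,y)})$. If $x=y$, Kraft's inequality bounds the sum by $2$, since $2d(x,w)\ge K(w\mid x)$ for $w\ne x$.
\end{proof}

\begin{lemma}\label{lem:chains}
Let $f:[n]^m\to\bits^*$ have error $e$ at scale $s$ for $d\in\{\dK,\dK^+\}$, and suppose that each string has at most $R$ preimages. For integers $k,L\ge1$ with $kL\le n$,
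\begin{equation}\label{eq:chains}
 \Bigl(\sum_{u\in[L]^m}2^{-e(\|u\|)}\Bigr)^k
 \le(C_*R)^{k-1}(kL+1)^m\max_{\ell\le mkL}2^{e(\ell)}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $b\in[kL]^m$. Consider the chains $0=a_0,a_1,\ldots,a_k=b$ whose steps $u_i=a_i-a_{i-1}$ lie in $[L]^m$. Every such chain has $\sum_i\|u_i\|=\|b\|$, and every sequence of intermediate strings comes from at most $R^{k-1}$ chains. Applying Lemma~\ref{lem:interval} $k-1$ times gives
\begin{align*}
 \sum_{\text{chains}}\prod_i2^{-e(\|u_i\|)}
 &\le2^{s\|b\|}\sum_{\text{chains}}\prod_i2^{-d(f(a_{i-1}),f(a_i))}\\
 &\le(C_*R)^{k-1}2^{s\|b\|-d(f(0),f(b))}
 \le(C_*R)^{k-1}2^{e(\|b\|)}.
\end{align*}
Now sum over $b$.
\end{proof}

\subsection{Logarithmic error}
We use two families, identifying $\{1,\ldots,m\}\times\Z$ computably with $\N$:
\begin{align}
 A_v&=\{(i,k):v_i\le k<v_i+N\},\label{eq:window}\\
 A_v&=\{(i,k):0\le k<v_i\ \text{ or }\ v_i\le k<0\}.\label{eq:rooted}
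\end{align}
Changing $v_i$ by one changes at most two elements, which do not depend on the other coordinates. So both families are admissible. For~\eqref{eq:window}, we have $|A_b\setminus A_a|=\|a-b\|$ whenever $\|a-b\|_\infty\le N$. For~\eqref{eq:rooted},
\begin{equation}\label{eq:rootedsize}
 |A_b\setminus A_a|=\tfrac12\bigl(\|a-b\|+\|b\|-\|a\|\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
For (1), apply Theorem~\ref{thm:realize} to~\eqref{eq:window} with $N=sn$, and map $a$ to $x_{sa}$. For (2), apply it to~\eqref{eq:rooted} and map $a$ to $x_{2sa}$. Averaging~\eqref{eq:rootedsize} over the two directions cancels the last two terms.

For (3), note that $f(a)=f(b)$ implies $s\|a-b\|\le e(\|a-b\|)$. Since $e(\ell)=o(\ell)$, the number of preimages of a string is bounded by some $R$ independent of $n$. Fix $L$, apply~\eqref{eq:chains} with $n=kL$, take $k$th roots, and let $k\to\infty$. As $\max_{\ell\le mkL}e(\ell)=o(k)$, we obtain
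\[
 \sum_{u\in[L]^m}2^{-e(\|u\|)}\le C_*R
\]
for every $L$. There are $\binom{\ell+m-1}{m-1}\ge\ell^{m-1}/(m-1)!$ vectors of norm $\ell$ in $\N_0^m$. This proves~\eqref{eq:series}.
\end{proof}

\subsection{The distortion threshold}
\begin{proof}[Proof of Theorem~\ref{thm:distortion}]
Apply Theorem~\ref{thm:realize} to~\eqref{eq:rooted}. By~\eqref{eq:rootedsize},
\[
 \dK(x_a,x_b)=\tfrac12\Bigl(\|a-b\|+\bigl|\|a\|-\|b\|\bigr|\Bigr)+O(\log(2+\|a-b\|)),
\]
with a constant depending on $m$. The main term lies between $\frac12\|a-b\|$ and $\|a-b\|$. Given $D>2$, choose $s<\frac12$ with $Ds>1$. Then~\eqref{eq:qi} holds for a sufficiently large $E$.

Conversely, suppose that~\eqref{eq:qi} holds with some $D\le2$, and hence with $D=2$. Put $w_i=f(i,0,\ldots,0)$ for $i\in\Z$. Each string occurs at most $R=\lfloor E/s\rfloor+1$ times among the $w_i$. Keep only the terms $w_0,\ldots,w_n$ in Lemma~\ref{lem:interval} to get
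\[
 (n+1)2^{-2sn-2E}\le C_*R\,2^{-\dK(w_0,w_n)}.
\]
The same argument applies to $w_{-n}$, so
\begin{equation}\label{eq:short}
 \dK(w_0,w_{\pm n})\le2sn-\log(n+1)+O(1).
\end{equation}

A program can ignore its condition and use the fixed string $w_0$ instead. Hence $K(x\mid y)\le K(x\mid w_0)+O(1)$ for all $x,y$, with a constant depending on $w_0$. It follows that
\begin{equation}\label{eq:base}
 \dK(x,y)\le\max\{\dK(w_0,x),\dK(w_0,y)\}+O(1).
\end{equation}
Together,~\eqref{eq:short} and~\eqref{eq:base} give $\dK(w_{-n},w_n)\le2sn-\log(n+1)+O(1)$. For large $n$ this contradicts the lower bound $2sn-E$ in~\eqref{eq:qi}.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:base} alone excludes $D<2$. Its proof also works for plain and monotone conditional complexity, since it only replaces the condition by a fixed string. So $\Z^m$ has no scale-embedding for the maximum distance under the monotone convention of~\cite[Assumption 10]{hutter}, the case set aside in~\cite[Remark 11]{hou}.
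\end{remark}

\begin{remark}
Rounding to the lattice shows that Theorem~\ref{thm:distortion} also holds for $(\R^m,\|\cdot\|_1)$. It holds for the Euclidean norm as well. That norm is a multiple of the average of $|\langle v,\theta\rangle|$ over unit vectors $\theta$, so finite sums embed it into a finite-dimensional $\ell_1$ space with distortion arbitrarily close to $1$. The lower bound uses only a line.
\end{remark}

\section{The ray and uniform errors}\label{sec:ray}
\subsection{An embedding of the ray}
In dimension one, masks are unnecessary. We apply the chain rule to a sequence whose prefixes have complexity half their length, up to a constant. Such sequences are known from the theory of effective dimension; see~\cite[Chapter 13]{dh}. We recall the construction because we need it uniformly in a condition.

\begin{lemma}\label{lem:ray}
There is a constant $C$ such that, for every rational $\alpha\ge\frac12$, there are distinct strings $x_0,x_1,\ldots$ with
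\[
 -C\le\dK(x_i,x_j)-\alpha(j-i)\le K(j-i\mid\alpha)+C\qquad(i<j).
\]
\end{lemma}
\begin{proof}
In this paragraph all complexities are conditional on $\alpha$, and all constants are independent of $\alpha$. For a string $w$ and an integer $B\ge2$, we have $K(w0^B)\le K(w)+O(\log B)$. Some $u\in\bits^B$ has $K(u\mid w,K(w))\ge B$. Since $(w,u)$ is computable from $wu$ and $B$, the chain rule gives $K(wu)\ge K(w)+B-O(\log B)$ for this $u$. Fix $B$ so that both logarithmic terms are at most $B/2$. Starting from the empty string, append $0^B$ when $K(w)>|w|/2$, and append such a $u$ otherwise. The difference $K(w)-|w|/2$ does not increase in the first case and does not decrease in the second. Adding one bit changes it by $O(1)$, so it stays bounded.

We obtain a sequence $\omega$ with $K(\pref{\omega}{n}\mid\alpha)=n/2+O(1)$ for all $n$. Put $x_i=\langle\alpha,\pref{\omega}{\lfloor2\alpha i\rfloor}\rangle$. The prefix lengths are strictly increasing, so $x_i$ determines $\alpha$ and $i$. Also $K(x_i\mid\alpha)=\alpha i+O(1)$. Hence the integer $K(x_i\mid\alpha)$ is computable from $x_i$ with bounded advice, and may be dropped from the condition in~\eqref{eq:chain}. Expanding $K(x_i,x_j\mid\alpha)$ in both orders gives
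\[
 \alpha i+K(x_j\mid x_i)=\alpha j+K(x_i\mid x_j)+O(1).
\]
For $i<j$, therefore,
\[
 \dK(x_i,x_j)=\alpha(j-i)+K(x_i\mid x_j)+O(1).
\]
Finally, $0\le K(x_i\mid x_j)\le K(j-i\mid\alpha)+O(1)$, because $x_i$ is obtained from $x_j$ by truncation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
Necessity is Theorem~\ref{thm:log}(3) with $m=1$. If the series converges, the coding theorem gives $K(\ell\mid s)\le e(\ell)+O(1)$ uniformly in $s$. Apply Lemma~\ref{lem:ray} with $\alpha=s$.
\end{proof}

\subsection{The least uniform error}
\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put $k=\lceil\log n\rceil$, so that $1\le k\le n$. For an injection with constant error $E$, apply~\eqref{eq:chains} with $R=1$ and $L=\lfloor n/k\rfloor$:
\[
 \bigl((n/k)^m2^{-E}\bigr)^k\le C_*^{k-1}(n+1)^m2^E.
\]
Since $\log(n/k)\le k$ and $\log(n+1)\le k+1$, taking logarithms gives
\[
 E\ge m\log(n/k)-2m-\log C_*.
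\]
This is the lower bound.

For the general upper bound, use the family~\eqref{eq:window} with $N=sn$. Choose $y\in\Omega$ at random and put $f(a)=\langle s,n,a,y|_{A_{sa}}\rangle$. Supplying the index of $b$ in $[n]^m$ and the missing bits gives
\[
 K(f(b)\mid f(a))\le s\|a-b\|+m\log(n+1)+O(1).
\]
Given $f(a)$, each possible value of $f(b)$ has probability $2^{-s\|a-b\|}$, and these values are distinct for distinct $b$. By Kraft's inequality, for fixed $a$, the probability that $K(f(b)\mid f(a))<s\|a-b\|-t$ for some $b$ is at most $2^{-t}$. With $t=m\log(n+1)+1$, some $y$ avoids this for every $a$. Hence $E_m(n,s)\le m\log(n+1)+O(1)$.

For $m=1$ we gain the remaining term by slightly reducing the slope. Put $\gamma=k/(2n)\le\frac12$ and $\alpha=s-\gamma\ge\frac12$. The number $\gamma=\lceil\alpha\rceil-\alpha$ is computable from $\alpha$, and $\sum_{\ell\ge1}\gamma2^{-\gamma\ell}\le1/\ln2$. The coding theorem therefore gives
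\[
 K(\ell\mid\alpha)\le\gamma\ell+\log(1/\gamma)+O(1).
\]
For $0\le i<j\le n$, the strings of Lemma~\ref{lem:ray} satisfy
\[
 -k/2-O(1)\le\dK(x_i,x_j)-s(j-i)\le\log(2n/k)+O(1).
\]
Both $k/2$ and $\log(2n/k)$ are at most $\log n-\log\log n+O(1)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Hou's lattice obstruction combines two effects. A base point forces distortion greater than $2$ on the whole lattice. The abundance of intermediate points forces an additive error, already on large finite grids, that cannot be bounded by $m\log\ell+O(1)$. Theorem~\ref{thm:realize} attains every distortion above $2$, and matches the additive bound up to an absolute factor.

Two questions remain. For $m\ge2$ we do not know whether the series condition~\eqref{eq:series} is sufficient for computable $e$, as it is for $m=1$. The infimum of the attainable coefficients of $\log\ell$ lies between $m$ and $300m$. Also, our positive results give string embeddings. We have not obtained them as sequence embeddings in Hutter's sense, where one infinite sequence for each point must serve at all scales.

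\begin{thebibliography}{99}
\bibitem{bennett}
Bennett CH, G\'acs P, Li M, Vit\'anyi PMB and Zurek WH.
Information distance.
\emph{IEEE Trans Inf Theory} 1998; \textbf{44}(4): 1407--1423.

\bibitem{hutter}
Hutter M.
Properties of algorithmic information distance.
\emph{IEEE Trans Inf Theory} 2025; \textbf{71}(10): 7540--7554. arXiv:2507.21988v1.

\bibitem{hou}
Hou F.
Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance.
arXiv:2609.38919, 2026.

\bibitem{dls}
Durand B, Levin LA and Shen A.
Complex tilings.
\emph{J Symb Log} 2008; \textbf{73}(2): 593--613. arXiv:cs/0107008.

\bibitem{ru}
Rumyantsev AYu and Ushakov MA.
Forbidden substrings, Kolmogorov complexity and almost periodic sequences.
In: \emph{STACS 2006}, Lecture Notes in Computer Science 3884, pp.~396--407. arXiv:1009.4455.

\bibitem{aghp}
Alon N, Goldreich O, H\aa stad J and Peralta R.
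Simple constructions of almost $k$-wise independent random variables.
\emph{Random Struct Algorithms} 1992; \textbf{3}(3): 289--304.

\bibitem{el}
Erd\H{o}s P and Lov\'asz L.
Problems and results on 3-chromatic hypergraphs and some related questions.
In: \emph{Infinite and Finite Sets}, vol.~II. Amsterdam: North-Holland, 1975, pp.~609--627.

\bibitem{gacs}
G\'acs P.
Reliable computation with cellular automata.
\emph{J Comput Syst Sci} 1986; \textbf{32}(1): 15--78.

\bibitem{shen}
Shen A, Uspensky VA and Vereshchagin N.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
Providence, RI: American Mathematical Society, 2017.

\bibitem{romashchenko}
Romashchenko A.
Clustering with respect to the information distance.
\emph{Theor Comput Sci} 2022; \textbf{929}: 164--171. arXiv:2110.01346.

\bibitem{dh}
Downey RG and Hirschfeldt DR.
\emph{Algorithmic Randomness and Complexity}.
New York: Springer, 2010.
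\end{thebibliography}
\end{document}
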